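# Subspace Selection from Large Gaussian Dictionaries Asymptotically Attains the Union Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine how many directions must be selected from a large Gaussian dictionary in order to reach a prescribed value of a black-box loss. Let $\pi_k$ be the probability that tuning along $k$ independent Gaussian directions can reach this value. Given $n$ such directions, the union bound essentially rules out any sparsity below the first $k_0$ with $\binom n{k_0}\pi_{k_0}\ge1$. We prove that this bound is asymptotically attained. As $n/k_0\to\infty$, the smallest successful selection has between $k_0-1$ and $(1+o(1))k_0+1$ directions with probability tending to one, uniformly over all continuous losses and all ambient dimensions. Thus, up to this small excess in sparsity, the $\binom nk$ overlapping subspaces of one dictionary are as useful as $\binom nk$ independent subspaces. The result follows from a covering theorem for arbitrary Borel sets of matrices in Gaussian space. It concerns the global optimum of the selection problem and does not provide an efficient method for finding it.

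## CCS CONCEPTS

• **Theory of computation** → **Continuous optimization**; Randomness, geometry and discrete structures.

## KEYWORDS

Subspace selection, black-box prompt tuning, random subspaces, expectation thresholds

## 1 INTRODUCTION

Large language models are often available only through an interface that returns predictions. A user can still adapt such a model by tuning a continuous prompt, but a prompt has tens of thousands of coordinates. Black-box tuning [18] therefore works inside a random subspace, relying on the observation that low-dimensional random subspaces often contain good solutions [1, 14].

Zhang et al. [22] proposed to shrink the search space further by *subspace selection*, in which an $\ell_0$ constraint keeps $k$ out of $n$ candidate directions. Their analysis shows that a zeroth-order proximal method approaches a stationary point. It does not address how good the selected subspace can be. They also tried selecting among random candidates, found that accuracy fell with $k$, and suggested that random directions differ too little in quality for selection to help. This raises a basic question: how much does selection alone achieve?

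There is an obvious limit. A dictionary of $n$ directions offers $\binom nk$ subspaces of dimension $k$, so a loss value that one random subspace reaches with probability far below $1/\binom nk$ is out of reach. However, these subspaces are strongly dependent, since all of them are built from the same $n$ vectors. The expected number of good subspaces could be large only because a few rare dictionaries contain very many. Existing arguments exclude this for particular losses by computing how the losses of overlapping selections are correlated. Such a computation is unavailable for a black-box model.

We show that no information about the loss is needed when the directions are independent Gaussian vectors and $n/k$ is large. Our contributions are the following.

- We prove a covering theorem (Theorem 1). Take any Borel set of $D\times k$ matrices with Gaussian measure at least $1/\binom nk$. As $n/k\to\infty$, the set contains, with high probability, a matrix formed by orthonormal combinations of only $(1+o(1))k+1$ dictionary columns. No constant depends on the set, on $D$, or on $k$.
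- We locate the selection threshold to first order for every increasing rotation-invariant property, in the same regime (Theorem 2). This covers all continuous losses, bounded search radii, and the selection of one subspace for many tasks.
- We show that, at any fixed relative tolerance, selection among $d^2$ Gaussian directions replaces a random subspace of large dimension $d$ by $O(d/\log d)$ directions (Corollary 2). We also show that the union bound need not be asymptotically exact when $n/k$ stays bounded.

## 2 RELATED WORKS

### 2.1 Optimization in Random Subspaces.

Li et al. [14] measure the difficulty of a task by the dimension at which training in a random subspace begins to succeed, and [1] apply this measure to language models. Larsen et al. [12] and Cheng et al. [4] analyze this dimension through Gordon's escape theorem [9] and the phase transition for convex cones [3]. These works use all the directions that are drawn. Selection depends instead on the extreme tail of the success probability and on the dependence between overlapping subspaces.

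### 2.2 Sparse Selection and Expectation Thresholds.

The closest results known to us concern squared error. Venkataramanan, Joseph and Tatikonda [20] and Venkataramanan and Tatikonda [21] prove that sparse sums of Gaussian columns attain the Gaussian rate-distortion function when $n/k$ is a sufficiently large power of $k$. Gamarnik and Zadik [8] determine the optimal residual in sparse binary regression by a conditional second moment method. These papers use prescribed coefficients and the explicit form of the loss. We allow real coefficients and treat every target set, with $n/k$ growing arbitrarily slowly.

The Kahn–Kalai conjecture [11], proved by Park and Pham [17] after work on spread measures [2, 7], compares a threshold with the best first moment bound over all covers of a property, up to a logarithmic factor. It does not say when the plain count of solutions is the right bound, and for general properties that count can be far off. We show that for Gaussian subspace selection the plain count is right to first order.

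Our proof borrows several ideas. Truncated second moments for spread measures appear in [16]. Lehec [13] uses Föllmer's drift [6] to control entropies of projections, and Eldan and Lee [5] use it together with Girsanov's theorem. Our Lemma 2 is a pathwise form of Lehec's estimate. Our Lemma 4 combines the sequential coupling of Marton [15] with rejection sampling, as in [10], and is related to Talagrand's control by several points [19].

## 3 SUBSPACE SELECTION FOR PROMPT TUNING

This section recalls the selection problem and outlines how a good selection is constructed.

### 3.1 Brief Review of Subspace Selection

Let $\mathbf p_0\in\mathbb R^D$ be the initial prompt, and let $F(\mathbf x)$ be the loss of the prompt $\mathbf p_0+\mathbf x$. Black-box tuning draws a matrix $\mathbf B\in\mathbb R^{D\times k}$ and aims at the value

$$v(\mathbf B)=\inf_{\|\mathbf z\|\le\rho}F(\mathbf B\mathbf z),\tag{1}$$

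where $\rho\in(0,\infty]$ is the search radius. Subspace selection starts from a dictionary $\mathbf G\in\mathbb R^{D\times n}$ and aims at

$$v_s(\mathbf G)=\inf\{F(\mathbf G\mathbf z):\ \|\mathbf z\|\le\rho,\ \|\mathbf z\|_0\le s\}.\tag{2}$$

For $\rho=\infty$, this is the selection problem of [22] with the indicator of the $\ell_0$ constraint as regularizer. We study it for Gaussian dictionaries.

### 3.2 Our Construction of the Selected Subspace

Suppose that a set $\mathcal A$ of desirable $D\times K$ matrices has Gaussian measure $M^{-K}$. Landing in $\mathcal A$ requires $K\log M$ units of information, and choosing one column among $M$ supplies $\log M$ units. The construction uses these choices with almost no waste. It has three phases.

*3.2.1 Spreading.* The required information may be concentrated on a few columns, or on a few combinations of them. We show that one random positive semidefinite matrix bounds the information in each fixed combination of columns. A rotation that equalizes its diagonal spreads the information evenly. A second moment argument then shows that about $KM^{1+3\varepsilon}$ columns contain a rotated member of $\mathcal A$ with probability at least $e^{-\beta K}$, where $\beta$ does not depend on $M$.

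*3.2.2 Boosting.* We simulate such a lucky dictionary inside a typical dictionary that is about $M^\varepsilon$ times larger. Only a small multiple of $\varepsilon K$ columns cannot be simulated. We also bound from below the Gaussian measure of the acceptable values of these missing columns.

*3.2.3 Completion.* Producing the missing columns is an instance of the original problem with a much smaller $K$ and the same $M$. We solve it recursively with fresh columns.

## 4 SELECTION THRESHOLD

We first fix notation, then formulate the threshold problem, and finally state the results. The proofs are in the appendix.

### 4.1 Notations and Definitions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\gamma$ for the standard Gaussian measure on a space of vectors or matrices. Logarithms are natural. The submatrix of $\mathbf G$ with columns in $I$ is $\mathbf G_I$, and $O(k)$ is the orthogonal group.

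A *frame* is a matrix $\mathbf Q$ with $\mathbf Q^\top\mathbf Q=\mathbf I$. It is *$s$-sparse* if it has at most $s$ nonzero rows. In that case $\|\mathbf Q\mathbf z\|=\|\mathbf z\|$ and $\|\mathbf Q\mathbf z\|_0\le s$ for every $\mathbf z$, so

$$v_s(\mathbf G)\le v(\mathbf G\mathbf Q).\tag{3}$$

### 4.2 Problem Formulation and the Union Bound

An *increasing rotation-invariant property* is a sequence of Borel sets $\mathcal A_k\subset\mathbb R^{D\times k}$, $k\ge1$, such that

$$\mathcal A_k\mathbf R=\mathcal A_k\quad\text{for all }\mathbf R\in O(k),\qquad \mathcal A_k\times\mathbb R^D\subset\mathcal A_{k+1}.$$

For continuous $F$, the sets $\{\mathbf B:v(\mathbf B)\le\tau\}$ form such a property. So does the requirement that one subspace reach prescribed values on several tasks.

Put $\pi_k=\gamma(\mathcal A_k)$ and define

$$k_{\rm sel}(\mathbf G)=\min\{|I|\ge1:\mathbf G_I\in\mathcal A_{|I|}\},\qquad k_0=\min\Big\{1\le k\le n:\binom nk\pi_k\ge1\Big\}.$$

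The first number is the sparsity that selection needs. The second is the prediction of the union bound, and involves only a single random subspace of each dimension.

### 4.3 Attainment of the Union Bound

We make two assumptions. Neither concerns the loss.

**Assumption 1.** *The columns of $\mathbf G\in\mathbb R^{D\times n}$ are independent standard Gaussian vectors.*

**Assumption 2.** *The integers $n\ge k\ge1$ and the number $0<\varepsilon\le1/10$ satisfy*

$$\log(n/k)\ge C_0\,\varepsilon^{-3}\log(1/\varepsilon),\qquad C_0=2\cdot10^5.$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and put $s=(1+12\varepsilon)k+1$. Let $\mathcal A\subset\mathbb R^{D\times k}$ be any Borel set with*

$$\gamma(\mathcal A)\ge(k/n)^{(1+\varepsilon)k}.\tag{4}$$

*With probability at least $1-\exp(-(n/k)^\varepsilon)$, there is an $s$-sparse frame $\mathbf Q\in\mathbb R^{n\times k}$ such that $\mathbf G\mathbf Q\in\mathcal A$.*

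Since $\binom nk\le(en/k)^k\le(n/k)^{(1+\varepsilon)k}$, condition (4) holds whenever $\binom nk\gamma(\mathcal A)\ge1$.

**Theorem 2.** *Consider any increasing rotation-invariant property for which $k_0$ exists. Suppose that Assumption 1 holds and that Assumption 2 holds with $k=k_0$. With probability at least $1-3k_0/n$,*

$$k_0-1\ \le\ k_{\rm sel}(\mathbf G)\ \le\ (1+12\varepsilon)k_0+1.$$

The first corollary compares selection with independent restarts of black-box tuning.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, and let $s$ be as in Theorem 1. Let $F$ be continuous and bounded below. Let $\mathbf B_1,\dots,\mathbf B_N$ be independent standard Gaussian $D\times k$ matrices, where $N=\binom nk$. Then*

$$v_s(\mathbf G)\le\min_{i\le N}v(\mathbf B_i)$$

*with probability at least $1-\exp(-(n/k)^\varepsilon)-(e(k/n)^\varepsilon)^k$.*

The second compares selection with the dimension needed without selection.

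**Corollary 2.** *Suppose that Assumptions 1 and 2 hold, and let $s$ be as in Theorem 1. Let $S\subset\mathbb R^D$ be a closed set with $\mathbf 0\notin S$ that a uniformly random $d$-dimensional subspace meets with probability at least $1/2$. Let $0<\theta<1$ and*

$$k\log(n/k)\ge d\log(3/\theta)+\log2.$$

*With probability at least $1-\exp(-(n/k)^\varepsilon)$, there are $\mathbf y\in S$ and $\mathbf z$ with $\|\mathbf z\|_0\le s$ and $\|\mathbf G\mathbf z-\mathbf y\|\le\theta\|\mathbf y\|$.*

**Remark 1.** Write $\ell=\log(n/k_0)$. For large $\ell$, we may take $\varepsilon=(C_0\ell^{-1}\log\ell)^{1/3}$ in Theorem 2. Hence $k_{\rm sel}/k_0\to1$ in probability whenever $k_0\to\infty$ and $n/k_0\to\infty$, however the loss and $D$ vary. We have not optimized $C_0$, and the bounds are not numerical predictions at the scale of the experiments in [22].

**Remark 2.** For fixed $\theta$ and large $d$, Corollary 2 applies with $n=d^2$, $\varepsilon=1/10$ and $k=\lceil2d\log(3/\theta)/\log d\rceil$. A large enough pool of random directions therefore makes selection useful for every such target, at this tolerance.

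**Remark 3.** Both theorems also hold for columns with law $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ if probabilities are computed under that law. It suffices to take preimages under $\boldsymbol\Sigma^{1/2}$. Thus the covariance may be learned before the dictionary is drawn.

## 5 EXAMPLES

We remove three features of the results in turn and show that each is needed.

### 5.1 Effect of the Ratio $n/k$

Take $F(\mathbf x)=-x_1$, $\rho=1$ and $\tau=-\sqrt a$. A set of columns succeeds exactly when the squares of their first coordinates sum to at least $a$.

Fix $\alpha\in(0,1)$. For a standard normal $Z$, choose $t$ with $\mathbb P(|Z|>t)=\alpha$, and put $x_\alpha=\mathbb E[Z^2\mid|Z|>t]>1$ and $a=\alpha x_\alpha n$. The law of large numbers gives $k_{\rm sel}/n\to\alpha$. For $0<\delta\le\alpha$ and $k=\lceil\delta n\rceil$, Cramér's theorem gives

$$\frac1n\log\Big[\binom nk\pi_k\Big]\to\delta\log\frac1\delta+(1-\delta)\log\frac1{1-\delta}-\delta\, I\Big(\frac{\alpha x_\alpha}\delta\Big),$$

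where $I(x)=\sup_u\{ux-\log\mathbb Ee^{uZ^2}\}=(x-1-\log x)/2$.

Jensen's inequality gives $\mathbb Ee^{uZ^2}\ge\alpha e^{ux_\alpha}$, so $I(x_\alpha)\le\log(1/\alpha)$. The limit is therefore positive at $\delta=\alpha$, and by continuity at some $\delta<\alpha$. Thus $k_0\le\lceil\delta n\rceil$ for large $n$, and $k_{\rm sel}/k_0$ stays bounded away from one. Since $\alpha$ is arbitrary, no fixed lower bound on $n/k_0$ makes the union bound asymptotically exact.

### 5.2 Effect of Mixing the Columns

Let $k\ge2$, and let $\mathcal A$ require only that the first column lie in a half-space of measure $(k/n)^k$. Some $k$ dictionary columns form a member of $\mathcal A$ with probability at most $n(k/n)^k\le2k/n$, provided $n\ge2k$. Hence the frame in Theorem 1 cannot be replaced by a plain choice of columns.

### 5.3 Effect of the Tolerance

Let $S$ be an affine subspace of codimension $d$ that avoids the origin. Almost surely, the span of any $d$ dictionary columns meets $S$, and the span of fewer columns does not. Selection gives no saving for this exact target, however large $n$ is. Hence the tolerance in Corollary 2 cannot be dropped.

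## 6 CONCLUSIONS

Selection couples many overlapping subspaces through a loss whose structure is unknown. We have shown that, for Gaussian dictionaries with $n/k\to\infty$, this coupling has no first-order effect on the required sparsity. The optimum is governed by the success probability of one random subspace and by the number of available supports. Two questions remain open: the true rate of convergence in Remark 1, and the classes of losses for which this optimum can be approached with few API calls.

## REFERENCES

[1] A. Aghajanyan, S. Gupta, and L. Zettlemoyer. 2021. Intrinsic dimensionality explains the effectiveness of language model fine-tuning. In *ACL-IJCNLP*.

[2] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. 2021. Improved bounds for the sunflower lemma. *Annals of Mathematics* 194.

[3] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. 2014. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference* 3.

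[4] A. Cheng, A. Eslamian, J. Cheng, M. Zargham, and Q. Cheng. 2026. Predicting when random low-dimensional reparameterizations train neural networks. arXiv:2608.12597.

[5] R. Eldan and J. R. Lee. 2018. Regularization under diffusion and anticoncentration of the information content. *Duke Mathematical Journal* 167.

[6] H. Föllmer. 1985. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Lecture Notes in Control and Information Sciences 69.

[7] K. Frankston, J. Kahn, B. Narayanan, and J. Park. 2021. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics* 194.

[8] D. Gamarnik and I. Zadik. 2022. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Annals of Statistics* 50.

[9] Y. Gordon. 1988. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*.

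[10] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. 2010. The communication complexity of correlation. *IEEE Transactions on Information Theory* 56.

[11] J. Kahn and G. Kalai. 2007. Thresholds and expectation thresholds. *Combinatorics, Probability and Computing* 16.

[12] B. W. Larsen, S. Fort, N. Becker, and S. Ganguli. 2022. How many degrees of freedom do we need to train deep networks: A loss landscape perspective. In *ICLR*.

[13] J. Lehec. 2013. Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 49.

[14] C. Li, H. Farkhoor, R. Liu, and J. Yosinski. 2018. Measuring the intrinsic dimension of objective landscapes. In *ICLR*.

[15] K. Marton. 1996. A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis* 6.

[16] E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. 2022. A second moment proof of the spread lemma. arXiv:2209.11347.

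[17] J. Park and H. T. Pham. 2024. A proof of the Kahn–Kalai conjecture. *Journal of the American Mathematical Society* 37.

[18] T. Sun, Y. Shao, H. Qian, X. Huang, and X. Qiu. 2022. Black-box tuning for language-model-as-a-service. In *ICML*.

[19] M. Talagrand. 1995. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS* 81.

[20] R. Venkataramanan, A. Joseph, and S. Tatikonda. 2014. Lossy compression via sparse linear regression: Performance under minimum-distance encoding. *IEEE Transactions on Information Theory* 60.

[21] R. Venkataramanan and S. Tatikonda. 2017. The rate-distortion function and excess-distortion exponent of sparse regression codes with optimal encoding. *IEEE Transactions on Information Theory* 63.

[22] H. Zhang, H. Zhang, B. Gu, and Y. Chang. 2024. Subspace selection based prompt tuning with nonconvex nonsmooth black-box optimization. In *KDD*.

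## APPENDIX

## A PROOF OF THEOREM 1

Throughout, $0<\varepsilon\le1/10$, and

$$c=10^{-10},\qquad\beta=\frac3\varepsilon\log\frac8{c\varepsilon}.$$

Besides standard facts such as Girsanov's theorem, we use one cited result.

**Föllmer's representation [6, 13].** *Let $\nu$ be a probability measure on a Euclidean space with relative entropy $\mathrm{KL}(\nu\|\gamma)<\infty$. On some filtered probability space there are a standard Brownian motion $(\mathbf B_t)$ and a progressively measurable process $(\mathbf u_t)$ such that*

$$\mathbf B_1+\int_0^1\mathbf u_t\,dt\sim\nu,\qquad\frac12\mathbb E\int_0^1\|\mathbf u_t\|^2dt=\mathrm{KL}(\nu\|\gamma).$$

### A.1 Spreading

Every symmetric matrix has constant diagonal in some orthonormal basis. We need a lower bound on the probability that a random basis nearly achieves this.

**Lemma 1.** *Let $\mathbf W$ be a positive semidefinite $K\times K$ matrix, and let $\mathbf R$ be Haar distributed on $O(K)$. With probability at least $(c\varepsilon)^{K-1}$, every diagonal entry of $\mathbf R^\top\mathbf W\mathbf R$ is at most $(1+\varepsilon)\operatorname{tr}\mathbf W/K$.*

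*Proof.* Let $q$ be a positive semidefinite quadratic form on $\mathbb R^m$, $m\ge2$. Let $\mathbf v$ be a uniform unit vector and $\mu=\mathbb Eq(\mathbf v)$. We first show that

$$\mathbb P\big(\mu\le q(\mathbf v)\le(1+\varepsilon)\mu\big)\ge c\varepsilon.\tag{5}$$

This is clear if $q$ is constant on the sphere. Otherwise, for a standard Gaussian $\mathbf g$, diagonalize to write

$$\xi=q(\mathbf g)-\mu\|\mathbf g\|^2=\sum_ia_i(g_i^2-1),\qquad\sum_ia_i=0.$$

Then $\mathbb E\xi=0$, $\mathbb E\xi^2=2\sum a_i^2>0$, and

$$\mathbb E\xi^4=12\Big(\sum a_i^2\Big)^2+48\sum a_i^4\le15(\mathbb E\xi^2)^2.$$

Hölder's inequality gives $(\mathbb E|\xi|)^2\ge\mathbb E\xi^2/15$. Since $\mathbb E\xi_+=\mathbb E\xi_-=\mathbb E|\xi|/2$, Cauchy–Schwarz shows that each sign of $\xi$ has probability at least $1/60$. Hence $q(\mathbf v)>\mu$ and $q(\mathbf v)<\mu$ each have probability at least $1/60$.

If the probability in (5) is at least $1/120$, we are done. Otherwise $\mathbb P(q(\mathbf v)>(1+\varepsilon)\mu)\ge1/120$. Consider the plane spanned by two independent copies of $\mathbf v$. With probability at least $1/7200$, its unit circle contains a point with $q<\mu$ and a point with $q>(1+\varepsilon)\mu$. The trace of $q$ on this plane has mean $2\mu$, so it exceeds $28800\mu$ with probability at most $1/14400$. This trace bounds the derivative of $q$ along the circle.

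Thus, with probability at least $1/14400$, the circle contains an arc of length at least $\varepsilon/28800$ on which $\mu\le q\le(1+\varepsilon)\mu$. A uniform point on this random circle is uniform on the sphere. Since $14400\cdot28800\cdot2\pi<10^{10}$, (5) follows.

Now draw the columns $\mathbf r_1,\dots,\mathbf r_K$ of $\mathbf R$ successively. Let $\mu_i$ be the mean of $\mathbf v^\top\mathbf W\mathbf v$ over unit vectors orthogonal to $\mathbf r_1,\dots,\mathbf r_{i-1}$. For $i<K$, (5) gives conditional probability at least $c\varepsilon$ to the event

$$\mu_i\le\mathbf r_i^\top\mathbf W\mathbf r_i\le(1+\varepsilon)\mu_i.$$

On this event $\mu_{i+1}\le\mu_i$. Since $\mu_1=\operatorname{tr}\mathbf W/K$ and $\mathbf r_K^\top\mathbf W\mathbf r_K=\mu_K$, the lemma follows. □

**Lemma 2.** *Let $\nu$ be a probability measure on $\mathbb R^{D\times K}$ with $\mathrm{KL}(\nu\|\gamma)<\infty$. There is a random pair $(\mathbf X,\mathbf W)$, with $\mathbf X\sim\nu$ and $\mathbf W$ a positive semidefinite $K\times K$ matrix, such that $\mathbb E\operatorname{tr}\mathbf W=\mathrm{KL}(\nu\|\gamma)$ and the following holds. For every fixed frame $\mathbf V\in\mathbb R^{K\times j}$, every Borel $h\ge0$ on $\mathbb R^{D\times j}$ with $\int h\,d\gamma=1$, and every $\lambda>0$,*

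$$\mathbb P\Big(\log h(\mathbf X\mathbf V)>(1+\varepsilon)\operatorname{tr}(\mathbf V^\top\mathbf W\mathbf V)+\frac{2\lambda}\varepsilon\Big)\le2e^{-\lambda}.\tag{6}$$

*Proof.* Take Föllmer's representation in $\mathbb R^{D\times K}$, and set

$$\mathbf X=\mathbf B_1+\int_0^1\mathbf u_t\,dt,\qquad\mathbf W=\frac12\int_0^1\mathbf u_t^\top\mathbf u_t\,dt.$$

The process $\mathbf B_t\mathbf V$ is a standard Brownian motion in the same filtration. Put

$$U=\int_0^1\langle\mathbf u_t\mathbf V,d\mathbf B_t\mathbf V\rangle,\qquad E=\frac12\int_0^1\|\mathbf u_t\mathbf V\|^2dt=\operatorname{tr}(\mathbf V^\top\mathbf W\mathbf V).$$

We claim that

$$\mathbb E\big[h(\mathbf X\mathbf V)e^{-U-E}\big]\le1,\qquad\mathbb E\,e^{\varepsilon U-\varepsilon^2E}\le1.\tag{7}$$

Switch off the drift when $\frac12\int_0^t\|\mathbf u_{t'}\mathbf V\|^2dt'$ reaches a level $T$. Novikov's condition then holds, and both expectations equal one for the stopped drift, the first by Girsanov's theorem. The stopped and original quantities agree on $\{E<T\}$. Restricting to this event and letting $T\to\infty$ proves (7).

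By Markov's inequality, outside an event of probability at most $2e^{-\lambda}$ we have

$$\log h(\mathbf X\mathbf V)\le U+E+\lambda,\qquad U\le\varepsilon E+\lambda/\varepsilon.$$

Together these give (6). □

**Lemma 3.** *Let $M>1$, and let $\mathcal A\subset\mathbb R^{D\times K}$ be closed and invariant under right multiplication by $O(K)$, with $\gamma(\mathcal A)\ge M^{-K}$. Put $b=\lceil M^{(1+\varepsilon)^3}\rceil$. With probability at least $e^{-\beta K}$, some $K$ columns of a standard Gaussian $D\times Kb$ matrix form a member of $\mathcal A$.*

*Proof.* Let $f=\mathbf 1_{\mathcal A}/\gamma(\mathcal A)$ and $d\nu=f\,d\gamma$, so that $\mathrm{KL}(\nu\|\gamma)\le K\log M$. For $J\subset\{1,\dots,K\}$, let $h_J$ be obtained from $f$ by integrating out the columns outside $J$. Set $\lambda=K\log(8/(c\varepsilon))$ and

$$\mathcal A^\circ=\big\{\mathbf Y\in\mathcal A:\ h_J(\mathbf Y_J)\le e^{2\lambda/\varepsilon}b^{|J|}\text{ for all nonempty }J\big\}.$$

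We first bound $a=\nu(\mathcal A^\circ)$ from below. Take $(\mathbf X,\mathbf W)$ from Lemma 2 and an independent Haar matrix $\mathbf R$. By invariance, $\mathbf X\mathbf R\sim\nu$. Markov's inequality gives

$$\mathbb P\big(\operatorname{tr}\mathbf W\le(1+\varepsilon)K\log M\big)\ge\frac\varepsilon{1+\varepsilon}\ge c\varepsilon.$$

By Lemma 1, with probability at least $(c\varepsilon)^K$,

$$(\mathbf R^\top\mathbf W\mathbf R)_{ii}\le(1+\varepsilon)^2\log M\quad\text{for all }i.\tag{8}$$

Separately, condition only on $\mathbf R$ and apply (6) with $\mathbf V=\mathbf R_J$ and $h=h_J$. The probability that the event in (6) occurs for some $J$ is at most $2^{K+1}e^{-\lambda}\le\frac12(c\varepsilon)^K$. If (8) holds and none of these events occurs, then $\mathbf X\mathbf R\in\mathcal A^\circ$ almost surely. Therefore

$$a\ge\tfrac12(c\varepsilon)^K\ge2^Ke^{-\lambda}.\tag{9}$$

Split the dictionary into $K$ blocks of $b$ columns. Let $Z$ be the average of $f^\circ=f\mathbf 1_{\mathcal A^\circ}$ over the $b^K$ matrices that take their $i$-th column from block $i$. Then $\mathbb EZ=a$.

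Let $h_J^\circ$ be obtained from $f^\circ$ by integrating out the columns outside $J$. It is at most $h_J$, and it vanishes wherever $h_J>e^{2\lambda/\varepsilon}b^{|J|}$. Since its integral is $a$,

$$\int(h_J^\circ)^2d\gamma\le a\,e^{2\lambda/\varepsilon}b^{|J|}.$$

This bound also holds for $J=\emptyset$. If two choices of columns agree exactly on the blocks in $J$, the expected product of their values of $f^\circ$ is $\int(h_J^\circ)^2d\gamma$. The fraction of such pairs is at most $b^{-|J|}$. Summing over $J$ gives $\mathbb EZ^2\le2^Ka\,e^{2\lambda/\varepsilon}$. By Cauchy–Schwarz and (9),

$$\mathbb P(Z>0)\ge\frac{a^2}{\mathbb EZ^2}\ge e^{-\lambda-2\lambda/\varepsilon}\ge e^{-3\lambda/\varepsilon}=e^{-\beta K}.\qquad\square$$

### A.2 Boosting

**Lemma 4.** *Let $\mathcal E\subset\mathbb R^{D\times n_0}$ be a Borel set with $\gamma(\mathcal E)\ge e^{-H}$. Let $L\ge e^2$ be an integer, and let $w>0$ satisfy $2H/\log L\le w\le n_0$. Put*

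$$N=10Ln_0,\qquad m=\lfloor10w\rfloor,\qquad H'=10\Big(2H+w\log\frac{en_0}w\Big).$$

*Call $(\mathbf X,\mathbf Y)\in\mathbb R^{D\times N}\times\mathbb R^{D\times m}$ good if some $n_0$ columns of $[\mathbf X,\mathbf Y]$, with distinct indices and in some order, form a member of $\mathcal E$. For standard Gaussian $\mathbf X$, with probability at least $1/2$,*

$$\gamma\{\mathbf Y:(\mathbf X,\mathbf Y)\text{ is good}\}\ge\tfrac15e^{-H'}.\tag{10}$$

*For $m=0$, (10) means that $\mathbf X$ alone is good.*

*Proof.* Consider $\gamma$ conditioned on $\mathcal E$. Let $\phi_i$ be the conditional density, relative to $\gamma$, of its $i$-th column given the preceding columns. On histories where it is undefined, put $\phi_i=1$. The chain rule for relative entropy gives

$$\sum_i\mathbb E\int\phi_i\log\phi_i\,d\gamma\le H.$$

The function $t\log t-t+1$ is nonnegative, and it is at least $\frac12t\log t$ for $t\ge e^2$. Writing $w_i=\int_{\phi_i>L}\phi_i\,d\gamma$, we obtain

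$$\sum_i\mathbb E\int_{\phi_i>L}\phi_i\log\phi_i\,d\gamma\le2H,\qquad\sum_i\mathbb Ew_i\le w.\tag{11}$$

We simulate the $n_0$ columns successively from two sequences $(\mathbf x_j)$ and $(\mathbf y_j)$, whose entries are generated when first read. Given the previously output columns, step $i$ is one of the following.

- With probability $1-w_i$, the step is *ordinary*. Read new standard Gaussian entries $\mathbf x_j$ until one is accepted, accepting each with probability $\phi_i(\mathbf x_j)\mathbf 1\{\phi_i(\mathbf x_j)\le L\}/L$. Output the accepted entry.
- With probability $w_i$, the step is *exceptional*. Generate the next entry $\mathbf y_j$ with density $\phi_i\mathbf 1\{\phi_i>L\}/w_i$ relative to $\gamma$, and output it.

At the end, fill all unread entries with independent standard Gaussian vectors. Call the law of this experiment $\mathbb P_1$. Let $\mathbf X$ and $\mathbf Y$ consist of the first $N$ and $m$ entries of the two sequences. Each $\mathbf x_j$ is standard Gaussian given everything generated before it, so $\mathbf X$ is standard Gaussian.

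The output $\mathbf o_i$ of step $i$ has conditional density $\phi_i$. Hence the output matrix lies in $\mathcal E$ almost surely, and (11) holds under $\mathbb P_1$. An ordinary step reads $L/(1-w_i)$ entries on average. The expected total number of $\mathbf x$ entries read is therefore at most $Ln_0$. The expected number of $\mathbf y$ entries read is at most $w$.

Let $\mathbb P_0$ be the law of the same experiment when the exceptional entries are generated from $\gamma$ instead. Under $\mathbb P_0$, the matrices $\mathbf X$ and $\mathbf Y$ are independent and standard Gaussian. The two experiments differ only in these draws, so

$$\Lambda:=\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_{i\text{ exceptional}}\frac{\phi_i(\mathbf o_i)\mathbf 1\{\phi_i(\mathbf o_i)>L\}}{w_i}.$$

Under $\mathbb P_1$ we have $\log\Lambda\ge0$. Use (11) and the inequality $t\log(1/t)\le t\log(1/t_0)+t_0$ with $t_0=w/n_0\le1$. This gives

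$$\mathbb E_1\log\Lambda\le2H+\sum_i\mathbb E_1\Big[w_i\log\frac1{w_i}\Big]\le2H+w\log\frac{n_0}w+w=\frac{H'}{10}.$$

Apply Markov's inequality to the two numbers of entries read and to $\log\Lambda$. It follows that

$$\mathbb P_1\big((\mathbf X,\mathbf Y)\text{ is good},\ \Lambda\le e^{H'}\big)\ge\frac7{10}.$$

Let $\mathcal F$ be the set of matrices $\mathbf X$ for which (10) fails. Changing measure gives

$$\mathbb P_1\big(\mathbf X\in\mathcal F,\ (\mathbf X,\mathbf Y)\text{ is good},\ \Lambda\le e^{H'}\big)\le e^{H'}\,\mathbb P_0\big(\mathbf X\in\mathcal F,\ (\mathbf X,\mathbf Y)\text{ is good}\big)\le\frac15.$$

Subtracting, we obtain $\mathbb P_1(\mathbf X\notin\mathcal F)\ge1/2$. □

### A.3 Completion

**Lemma 5.** *Suppose that $\log M\ge2000\beta/\varepsilon^2$, and put*

$$b=\lceil M^{(1+\varepsilon)^3}\rceil,\qquad L=\lceil M^\varepsilon\rceil,\qquad N_*=31Lb.$$

*Let $K\ge1$, and let $\mathcal A\subset\mathbb R^{D\times K}$ be closed with $\gamma(\mathcal A)\ge M^{-K}$. For a standard Gaussian $\mathbf G\in\mathbb R^{D\times KN_*}$, with probability at least $1/2$ there is a $(1+\varepsilon)K$-sparse frame $\mathbf Q$ with $\mathbf G\mathbf Q\in\mathcal A$.*

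*Proof.* The sparse frames form a compact set, so the event in question is closed. We use strong induction on $K$, with $M$ and $\varepsilon$ fixed.

The set $\mathcal A\,O(K)$ is closed and invariant, and it contains $\mathcal A$. Multiplying a frame on the right by an orthogonal matrix preserves its nonzero rows. We may therefore replace $\mathcal A$ by $\mathcal A\,O(K)$.

Let $n_0=Kb$. Let $\mathcal E$ be the closed set of $D\times n_0$ matrices in which some $K$ columns form a member of $\mathcal A$. Lemma 3 gives $\gamma(\mathcal E)\ge e^{-H}$ with $H=\beta K$.

Apply Lemma 4 with $w=\varepsilon K/1000$. This is allowed because the hypothesis on $M$ gives $L\ge e^2$ and $2H\le w\varepsilon\log M\le w\log L$. Since $b\le2M^{1.331}$, the same hypothesis gives

$$\log\frac{en_0}w=\log\frac{1000eb}\varepsilon\le1.9\log M.$$

The parameters in Lemma 4 thus satisfy

$$N=10LbK,\qquad m=\Big\lfloor\frac{\varepsilon K}{100}\Big\rfloor,\qquad H'\le20w\log M=\frac{\varepsilon K}{50}\log M.$$

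We describe one attempt to find the frame. Draw a standard Gaussian $\mathbf X\in\mathbb R^{D\times N}$. With probability at least $1/2$, it satisfies (10). Fix such an $\mathbf X$.

If $m=0$, then $K$ columns of $\mathbf X$ already form a member of $\mathcal A$, and the attempt succeeds. This covers all $K<100/\varepsilon$ and starts the induction.

If $m\ge1$, then $\varepsilon K\ge100$. Put $K'=\lfloor\varepsilon K/10\rfloor$, so that

$$m\le0.09\,\varepsilon K\le K'\le K/100.$$

Let $\mathcal A'\subset\mathbb R^{D\times K'}$ be the closed set of matrices whose first $m$ columns form a good pair with $\mathbf X$. By (10),

$$\gamma(\mathcal A')\ge\tfrac15e^{-H'}\ge M^{-\varepsilon K/50-1}\ge M^{-0.03\varepsilon K}\ge M^{-K'}.$$

Draw a fresh Gaussian matrix $\mathbf G'$ with $K'N_*$ columns. By induction, with probability at least $1/2$ there is a frame $\mathbf Q'$ with at most $(1+\varepsilon)K'\le\varepsilon K$ nonzero rows and $\mathbf G'\mathbf Q'\in\mathcal A'$. In that case some $K$ columns, with distinct indices, of

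$$[\mathbf X,\mathbf G']\begin{pmatrix}\mathbf I&\mathbf 0\\\mathbf 0&\mathbf Q'\end{pmatrix}$$

form a member of $\mathcal A$. The corresponding $K$ columns of the block matrix are orthonormal and have at most $K+\varepsilon K$ nonzero rows. They form the required frame.

In both cases, one attempt succeeds with probability at least $1/4$ and uses at most $K(10Lb+N_*/100)\le KN_*/3$ columns. Three attempts on disjoint sets of columns succeed with probability at least $1-(3/4)^3>1/2$. □

### A.4 Conclusion of the Proof

Put $r=n/k$ and

$$K=\lceil(1+10\varepsilon)k\rceil\le2k,\qquad M=2r^{(1+\varepsilon)/(1+10\varepsilon)}.$$

Since $\varepsilon\le1/10$, we have $\log M\ge\frac12\log r$ and $\beta\le36\varepsilon^{-1}\log(1/\varepsilon)$. Assumption 2 therefore implies the hypothesis of Lemma 5.

By inner regularity, $\mathcal A$ contains a compact set $\mathcal A_0$ of at least half its measure. The closed set $\mathcal A_0\times\mathbb R^{D\times(K-k)}$ has measure at least $\frac12r^{-(1+\varepsilon)k}\ge M^{-K}$. Apply Lemma 5 to this set and keep the first $k$ columns of the resulting frame. With probability at least $1/2$, a block of $KN_*$ dictionary columns then yields a frame that maps the dictionary into $\mathcal A$. Its number of nonzero rows is at most

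$$(1+\varepsilon)K\le K+2\varepsilon k\le(1+12\varepsilon)k+1.$$

It remains to count the available blocks. We have $N_*\le124M^{1+4.31\varepsilon}\le M^{1+5\varepsilon}$ and

$$\frac{(1+\varepsilon)(1+5\varepsilon)}{1+10\varepsilon}=1-\frac{4\varepsilon-5\varepsilon^2}{1+10\varepsilon}\le1-\frac74\varepsilon.$$

Hence $KN_*\le6nr^{-7\varepsilon/4}$. The dictionary contains at least $\lfloor r^{7\varepsilon/4}/6\rfloor\ge2r^\varepsilon$ disjoint blocks. They are independent, so all of them fail with probability at most $2^{-2r^\varepsilon}\le\exp(-r^\varepsilon)$. □

## B PROOF OF THEOREM 2

Put $r=n/k_0$. Theorem 1 applies to $\mathcal A_{k_0}$. Assumption 2 gives $\varepsilon\log r\ge(\log r)^{2/3}\ge\log\log r$, so the failure probability is at most $\exp(-r^\varepsilon)\le k_0/n$.

Suppose that $\mathbf G\mathbf Q\in\mathcal A_{k_0}$, and let $I$ be the set of nonzero rows of $\mathbf Q$. The restriction of $\mathbf Q$ to these rows extends to a matrix $\mathbf R\in O(|I|)$. The first $k_0$ columns of $\mathbf G_I\mathbf R$ equal $\mathbf G\mathbf Q$. Monotonicity gives $\mathbf G_I\mathbf R\in\mathcal A_{|I|}$, and invariance gives $\mathbf G_I\in\mathcal A_{|I|}$. This proves the upper bound.

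The lower bound is trivial for $k_0\le2$. For $k_0\ge3$, monotonicity, the union bound and the minimality of $k_0$ give

$$\mathbb P(k_{\rm sel}\le k_0-2)\le\binom n{k_0-2}\pi_{k_0-1}<\frac{\binom n{k_0-2}}{\binom n{k_0-1}}=\frac{k_0-1}{n-k_0+2}\le\frac{2k_0}n.$$

Adding the two failure probabilities completes the proof. □

## C PROOFS OF THE COROLLARIES

*Proof of Corollary 1.* The function $v$ is upper semicontinuous, hence Borel, and takes values in $[\inf F,F(\mathbf 0)]$. Put $q=(k/n)^{(1+\varepsilon)k}$ and $\tau=\inf\{t:\gamma(v\le t)\ge q\}$. Then

$$\gamma(v<\tau)\le q\le\gamma(v\le\tau).$$

Theorem 1 and (3) give $v_s(\mathbf G)\le\tau$ with probability at least $1-\exp(-(n/k)^\varepsilon)$. On the other hand,

$$\mathbb P\Big(\min_iv(\mathbf B_i)<\tau\Big)\le\binom nkq\le\big(e(k/n)^\varepsilon\big)^k.\qquad\square$$

*Proof of Corollary 2.* Let $\mathcal C$ be the set of $\mathbf x\ne\mathbf 0$ such that

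$$\left\|\frac{\mathbf x}{\|\mathbf x\|}-\frac{\mathbf y}{\|\mathbf y\|}\right\|\le\theta\quad\text{for some }\mathbf y\in S.$$

This set is $\sigma$-compact, hence Borel. The unit sphere of $\mathbb R^d$ is covered by at most $(3/\theta)^d$ caps of Euclidean radius $\theta$, so each such cap has normalized measure at least $(\theta/3)^d$. If a $d$-dimensional subspace meets $S$, its unit sphere contains such a cap inside $\mathcal C$. A uniform direction in a uniform subspace is uniform in $\mathbb R^D$, so

$$\gamma(\mathcal C)\ge\tfrac12(\theta/3)^d\ge(k/n)^k.$$

Apply Theorem 1 to $\mathcal C\times\mathbb R^{D\times(k-1)}$. The first column $\mathbf q$ of the resulting frame satisfies $\|\mathbf q\|_0\le s$ and $\mathbf G\mathbf q\in\mathcal C$. For the corresponding $\mathbf y\in S$, take $\mathbf z=\|\mathbf y\|\,\mathbf q/\|\mathbf G\mathbf q\|$. □
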